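# Sharp Error Bounds for Gradient Rollback in Neural Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of a matrix factorization model can be explained by the training examples whose removal would change it most. Gradient rollback (GR) estimates these changes without retraining. Lawrence, Sztyler and Niepert showed that, for $\beta$-smooth losses and $T$ steps of size at most $c/t$ on $n$ examples, its error is below a stability bound of order $T^{q/(1+q)}/n$, where $q=\beta c$.

We determine the worst-case error of GR up to constant factors, for every $T$ and every data set of maximum degree $\Delta\ge2$. The exponent is governed by $q\Delta/n$ in place of $q$, and the error is $\Theta(\Delta\log^2T/n^2)$ when $\Delta\log T\le n$. For losses that are convex in each embedding separately, no degree restriction is needed. In ordinary matrix factorization, the worst case over all data sets is $\Theta(\log T/n)$ up to $T=e^{\sqrt n}$. We also give a variant, with the same order of memory and the same query cost as GR, that lowers this error to $O(\log^3T/n^2)$.

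## 1 Introduction

The influence of a training example is the change in a prediction caused by training without it. Retraining once per example is too expensive, so explanations based on influence rely on estimates. An estimate is informative only if its error is small compared with the influence.

Gradient rollback (Lawrence, Sztyler and Niepert 2021) records the updates made by each example and subtracts them at test time. Its authors bound the error by the stability bound for stochastic gradient descent (SGD). That bound also holds for the estimate that no example has any influence, and it does not use the structure of a factorization model.

We ask how large the error really is and whether the same memory can give a smaller one. The table summarizes the answers for step sizes $c/t$. Here $\Delta$ is the largest number of examples sharing one embedding, and $\mu$ is the largest number sharing two. A loss is *local* if it reads only the embeddings named in its example, and *block-convex* if it is also convex in each of them separately.

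| Setting | Range | Worst-case error |
|---|---|---|
| GR, previous bound | all $T$ | $O(T^{q/(1+q)}/n)$ |
| GR, local losses | $\log T\le n/\Delta$ | $\Theta(\Delta\log^2T/n^2)$ |
| GR, block-convex losses on pairs, any degrees | $\log T\le\sqrt n$ | $\Theta(\log T/n)$ |
| GR, DistMult with full softmax | $\log T\le\sqrt{n/\mu}$ | $O(\log T/n)$ |
| Block replay (new), block-convex losses | $1+\log T\le\sqrt{n/\mu}/(5q)$ | $O(\mu\log^3T/n^2)$ |

For the second and third rows, we also prove matching upper and lower bounds for all larger $T$. The previous bound becomes vacuous near $T=n^{1+1/q}$.

## 2 Neural Matrix Factorization

The training set $\mathcal D$ has $n\ge2$ distinct examples. An example is a triple $(s,r,o)$, consisting of a relation type and two different entities from a set $\mathcal E$. In ordinary matrix factorization it is a (user, item) pair.

The parameter vector $w$ has one *block* $w[a]\in\mathbb R^h$ for each entity, relation type, user or item $a$. The loss $f(w;z)$ depends only on a set of blocks $S(z)$. The model is local if $S(z)$ consists of the blocks named in $z$. Theorems 1 and 2 allow arbitrary sets $S(z)$.

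Let $\Delta=\max_a|\{z\in\mathcal D:a\in S(z)\}|$. For $a\ne b$, let $M_{ab}$ count the examples naming both $a$ and $b$. Put $M_{aa}=0$ and $\mu=\max_{a,b}M_{ab}$. The spectral norm satisfies
$$\|M\|\le\sqrt{6\mu n}\ \text{ for triples},\qquad \|M\|\le\sqrt n\ \text{ for pairs}.$$
These follow from the Frobenius norms of $M$ and of the user–item matrix, respectively.

We assume that the SGD iterates lie in a product $\Omega$ of convex sets, one per block. On $\Omega$, each training loss has a $\beta$-Lipschitz gradient of norm at most $L$. The test function $f(\cdot;d)$, for instance a predicted probability, takes values in $[0,1]$. It is $L$-Lipschitz on a product set containing the points at which it is evaluated.

**Definition 1.** A local model is *block-convex* if, on $\Omega$, each training loss is convex in every block when the other blocks are fixed.

**Example 1.** The inner product, DistMult and ComplEx scores are linear in each block. Their logistic and squared losses are therefore block-convex.

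Throughout, $q=\beta c$ and $T\ge2$. Constants hidden in $\lesssim$, $\gtrsim$, $O$ and $\Theta$ depend only on $c,L,\beta$. In the softmax case they also depend on the bound on the embedding norms.

## 3 Gradient Rollback for Matrix Factorization

SGD computes $w_t=w_{t-1}-\alpha_t\nabla f(w_{t-1};d_t)$. Under *independent sampling*, the $d_t$ are independent and uniform in $\mathcal D$. Under *cyclic sampling*, one uniformly random permutation is repeated.

Fix $d'\in\mathcal D$. The run $w'_t$ has the same initialization and order, but skips the steps with $d_t=d'$. GR stores
$$\gamma=-\sum_{t\le T:\,d_t=d'}\alpha_t\nabla f(w_{t-1};d'),$$
and its error on a test example $d$ is
$$\mathrm{Err}=\mathbb E\,|f(w_T-\gamma;d)-f(w'_T;d)|.$$
For $\alpha_t\le c/t$, the main theorem of Lawrence et al. states that
$$\mathrm{Err}<\Lambda:=\frac{1+1/q}{n-1}(cL^2)^{\frac1{1+q}}T^{\frac q{1+q}}.$$

For local models we also consider a variant, which we call *block replay*. For every $d'$ and every $a\in S(d')$, it keeps a copy $v[a]$, initialized to $w_0[a]$. The copy is unchanged when $d_t=d'$. Otherwise,
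$$v[a]\leftarrow v[a]-\alpha_t\nabla_af\big(w_{t-1}\text{ with block }a\text{ replaced by }v[a];\,d_t\big).$$
The estimate $v_T$ of $w'_T$ is $w_T$ with the blocks in $S(d')$ replaced by their copies.

We address three questions:

1. What does block replay cost?
2. What is the exact order of the error of GR?
3. How much smaller is the error of block replay?

The lemma and theorems are proved in the appendix.

### 3.1 Resource Overhead of Block Replay

Like GR, block replay stores at most $3hn$ numbers and needs one evaluation of $f$ per candidate explanation. A training step changes only the copies of blocks in $S(d_t)$. It therefore takes at most $3\Delta$ extra block gradients, which is costly when $\Delta$ is large.

This dependence on $\Delta$ disappears for the squared loss $\frac12(\phi-y)^2$ of a multilinear score $\phi$, if $\alpha_t\beta<1$. Let $p=\nabla_a\phi(w_{t-1};d_t)$. For all $d'\ne d_t$, the difference $w[a]-v[a]$ is multiplied by the same invertible matrix $I-\alpha_tpp^\top$. For $d'=d_t$, it receives the usual GR update.

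Store these differences as $P_au_{d',a}$, with one matrix $P_a$ per block. A step makes rank-one updates to $P_a$ and $P_a^{-1}$ and recomputes the single vector $u_{d_t,a}$. Use this representation only for blocks of degree at least $h$, of which there are at most $3n/h$, and update the other blocks directly. Multiply out once after training.

> *For the squared loss, block replay needs $O(hn)$ memory and $O(h^2)$ arithmetic operations per step, whatever the degrees.*

### 3.2 Approximation Error of Gradient Rollback

The usual stability argument lets every step expand the distance between the runs by $1+\alpha_t\beta$. In a factorization model, different examples expand different directions. The next definition measures how many can expand the same one.

**Definition 2.** A model has *load* $\lambda$ if there are symmetric matrices $Q_z$ with nonnegative entries such that $\|\sum_{z\in\mathcal D}Q_z\|\le\lambda$ and, for all $z\in\mathcal D$ and $u,v\in\Omega$,
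$$-\langle\nabla f(u;z)-\nabla f(v;z),u-v\rangle\le\beta\,x^\top Q_zx,\qquad x_a=\|u[a]-v[a]\|.$$

**Lemma 1.**

1. Every model has load $\Delta$.
2. Every block-convex model has load $\|M\|$.
3. DistMult with embedding norms at most $C$ and the softmax loss over all entities has load $2C(1+e^{2C^3})\|M\|/\beta$.

By the first part, we may and do take $\lambda\le\Delta\le n$. Let $\operatorname{adj}(d)$ count the examples $z\in\mathcal D-\{d'\}$ with $S(z)\cap S(d)\ne\emptyset$.

**Theorem 1.** Consider independent sampling with any deterministic step sizes. Put $\eta_t=(1+2\alpha_t\beta\lambda/n+\alpha_t^2\beta^2\Delta/n)^{1/2}$. Then
$$\mathrm{Err}\le\frac1n\sum_{i=1}^T\min\Big\{1,\ \frac{\beta L^2\operatorname{adj}(d)}n\,\alpha_i\sum_{t=i+1}^T\alpha_t\prod_{i<u<t}\eta_u\Big\}.$$
If $\alpha_t\le c/t$, the right side is smaller than $\Lambda$.

Theorem 1 also covers constant step sizes. For $T=Kn$ steps of size $\alpha$, it gives
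$$\mathrm{Err}\le\tfrac12\beta L^2\operatorname{adj}(d)(\alpha K)^2\exp\big(\alpha\beta K\lambda+\tfrac12\alpha^2\beta^2K\Delta\big).$$
The usual argument has the factor $\exp(\alpha\beta Kn)$ here.

To state the rate for step sizes $c/t$, define
$$\kappa=\frac{q\lambda}{n+q\lambda},\qquad g=\frac{T^\kappa-1}{\kappa},\qquad R(m,\lambda)=\min\Big\{1,\ \min\Big\{1,\frac{m\log T}n\Big\}\frac gn\Big\},$$
with $g=\log T$ if $\lambda=0$. Since $g=\int_0^{\log T}e^{\kappa y}dy$, it increases with $\lambda$, and $\log T\le g\le T^\kappa\log T$.

**Theorem 2.** Let $\alpha_t\le c/t$ and $m\ge\max\{\lambda,\operatorname{adj}(d)\}$. Under either sampling scheme,
$$\mathrm{Err}\lesssim R(m,\lambda),\qquad \mathbb E|f(w_T;d)-f(w'_T;d)|\lesssim g/n.$$
In particular, $\mathrm{Err}\lesssim R(\Delta,\Delta)$ for local models, and $\mathrm{Err}\lesssim R(\Delta,\|M\|)$ for block-convex models.

For the softmax loss, Lemma 1 gives $\mathrm{Err}\lesssim\log T/n$ when $\log T\le\sqrt{n/\mu}$. The proof of $\mathrm{Err}\lesssim g/n$ uses only the norm of $\gamma$. It therefore also applies when only some blocks of $\gamma$ are subtracted, as Lawrence et al. do for this loss.

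The next theorem shows that the rates are attained. Its losses are local, $[0,1]$-valued, $L$-Lipschitz and $\beta$-smooth on the whole parameter space.

**Theorem 3.** Let $\alpha_t=c/t$, and fix either sampling scheme. For every data set with $\Delta\ge2$ and every $T\ge2$, each of the following holds for some losses, some $d'\in\mathcal D$ and some test example adjacent to $d'$.

1. $\mathrm{Err}\gtrsim R(\Delta,\Delta)$.
2. The model is block-convex and $\mathrm{Err}\gtrsim R(\Delta,\mu)$.
3. If $\mathcal D$ consists of $n$ pairs with a common user, the model is block-convex and $\mathrm{Err}\gtrsim R(n,\sqrt n)$.

> *On every data set with $\Delta\ge2$, the worst-case error of GR over local losses is $\Theta(R(\Delta,\Delta))$. Over all block-convex models on $n$ pairs, it is $\Theta(R(n,\sqrt n))$.*

For block-convex models, the bounds also match on each individual data set whenever $\|M\|\log T\le n$. Both then have order $R(\Delta,0)$.

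These rates show when rolling back helps. If $\Delta\log T\ll n$, the error of GR is below the bound on the influence itself by a factor of order $\Delta\log T/n$. If $\Delta\log T\ge n$, its worst case over local losses has the same order as that of predicting zero influence.

### 3.3 Approximation Error of Block Replay

At a block of high degree, later examples can undo the update made by $d'$, and GR then subtracts it a second time. Block replay accounts for this effect. Its remaining error comes only from interactions between different blocks.

**Theorem 4.** Consider a block-convex model with $\alpha_t\le c/t$, under either sampling scheme. Suppose that the copies stay in the corresponding factors of $\Omega$, and that $q\|M\|(1+\log T)\le n/2$. Then
$$\mathbb E|f(v_T;d)-f(w'_T;d)|\lesssim\frac{\mu\log^2T}{n^2}+\frac{\|M\|^2\log^3T}{n^3}\lesssim\frac{\mu\log^3T}{n^2}.$$

For pairs we have $\mu=1$. Block replay then improves on the worst-case error of GR by a factor of order at least $n/\log^2T$.

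## 4 Related Work

The closest work is that of Lawrence et al. (2021), who introduced GR and observed that the steps on $d'$ cancel in its error. Their analysis adapts the coupling argument of Hardt, Recht and Singer (2016). Our truncation of early visits to $d'$ refines the burn-in step of that argument.

Kuzborskij and Lampert (2018) bound stability through expected norms of individual Hessians, which sparsity does not reduce. Expanding the squared distance and averaging the cross term over examples is an idea used by Lei and Ying (2020) for convex empirical risks. Richards and Rabbat (2021) control gradient descent through the negative curvature of the empirical risk. The frequency $\Delta/n$ also appears in the analysis of Hogwild! (Niu et al. 2011).

The arXiv version of Zhang et al. (2021) states stability bounds of order at most $T^q\log n/n^{1+q}$ for $T>n$. These bounds grow polynomially in $T$ and never fall below order $1/n$. We do not use them, and they cannot hold for the whole smooth Lipschitz class. In our instance for Theorem 3(1), with $\Delta=n$ and $T=2n$, replacing one loss by a constant changes the prediction by order $n^{-1/(1+q)}$ in expectation.

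Other influence estimators include influence functions (Koh and Liang 2017) and TracIn (Pruthi et al. 2020). Hara, Nitanda and Maehara (2019) propagate a perturbation through the Hessians along the run. Their non-convex guarantee assumes Lipschitz Hessians and is exponential in the sum of the step sizes. Wang et al. (2024) and Deng et al. (2026) develop this approach further. Changing one embedding while freezing the others is the approximation behind CRIAGE (Pezeshkpour, Tian and Singh 2019), where it is made at an optimum. Block replay applies that idea along the training run, and Theorem 4 bounds the resulting error.

## 5 Conclusion

The worst-case error of gradient rollback over local losses is determined by the maximum degree of the data. Block convexity replaces the degree in the exponent by the spectral norm of the co-occurrence matrix. Block replay removes the remaining error caused by high degrees.

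Our lower bounds use constructed losses within the stated classes, so a particular score such as DistMult may behave better. For block-convex models on a fixed data set with $\log T>n/\|M\|$, a gap between $\mu$ and $\|M\|$ remains. We have not analyzed Adam or run experiments.

## Appendix: Definitions, Lemmas, and Proofs

Write $\epsilon_t=\beta\alpha_t$, $\delta_t=w_t-w'_t$ and $\xi_t=\mathbf 1[d_t=d']$. Under cyclic sampling, every example $z$ satisfies
$$\sum_{n<t\le T}\frac{\mathbf 1[d_t=z]}t\le\frac{1+\log T}n,\qquad \sum_{t_1<t\le t_2}\frac{\mathbf 1[d_t=z]}t\ge\frac1n\log\frac{t_2}{t_1+n}.\tag{1}$$
The first bound holds because $z$ occurs once per epoch. For the second, use $1/t\ge n^{-1}\int_t^{t+n}dy/y$ at each visit. These intervals cover $[t_1+n,t_2]$.

### Proof of Lemma 1

For part 1, let $Q_z$ be the diagonal indicator matrix of $S(z)$ and use smoothness.

For part 2, let $(Q_z)_{ab}=1$ for distinct $a,b\in S(z)$, with all other entries zero. Then $\sum_zQ_z=M$. Let $u^a\in\Omega$ be $u$ with block $a$ replaced by $v[a]$. Block convexity gives
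$$\langle\nabla_af(u;z)-\nabla_af(u^a;z),u[a]-v[a]\rangle\ge0,$$
and smoothness gives
$$\|\nabla_af(u^a;z)-\nabla_af(v;z)\|\le\beta(Q_zx)_a.\tag{2}$$
Combine these and sum over $a$.

For part 3, the loss of $z=(s,r,o)$ is $-\phi(s,r,o)+\log\sum_{o'}e^{\phi(s,r,o')}$, where $\phi$ is the trilinear DistMult score. Scores lie in $[-C^3,C^3]$, so each softmax probability $p_{o'}$ is at most $\bar p=e^{2C^3}/|\mathcal E|$.

In a direction with block norms $x$, the second derivative of $\phi(s,r,o')$ has absolute value at most $2C(x_sx_r+x_sx_{o'}+x_rx_{o'})$. The loss is convex in the scores, with partial derivatives $p_{o'}-\mathbf 1[o'=o]$. Its second derivative is therefore at least $-\beta x^\top Q_zx$, where
$$\beta x^\top Q_zx:=2C\Big[2x_sx_r+x_sx_o+x_rx_o+\bar p(x_s+x_r)\sum_{o'}x_{o'}\Big].$$
Integrating from $v$ to $u$ gives the inequality in Definition 2.

For $x\ge0$, the first three terms in the bracket sum over $z$ to at most $x^\top Mx$. Moreover,
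$$\sum_z(x_s+x_r)\le\mathbf 1_{\mathcal E}^\top Mx\le\sqrt{|\mathcal E|}\,\|M\|\|x\|,\qquad\sum_{o'}x_{o'}\le\sqrt{|\mathcal E|}\,\|x\|.$$
The norm of a symmetric nonnegative matrix is attained by its quadratic form at a nonnegative unit vector, which proves the claim. ∎

### Proof of Theorem 1

If $d_t\ne d'$ and $\delta_{t-1}\ne0$, let $x$ be the vector of block norms of $\delta_{t-1}/\|\delta_{t-1}\|$, and put
$$\rho_t=\Big(1+2\epsilon_tx^\top Q_{d_t}x+\epsilon_t^2\sum_{a\in S(d_t)}x_a^2\Big)^{1/2}.$$
Otherwise put $\rho_t=1$. Expanding the square for $d_t\ne d'$, and using the triangle inequality for $d_t=d'$, gives $\|\delta_t\|\le\rho_t\|\delta_{t-1}\|+L\alpha_t\xi_t$. Hence
$$\|\delta_t\|\le L\sum_{i\le t}\alpha_i\xi_i\prod_{i<u\le t}\rho_u.\tag{3}$$

Let $\nu_t$ indicate that $d_t\ne d'$ and $S(d_t)\cap S(d)\ne\emptyset$. The steps on $d'$ cancel in $\delta_T-\gamma$, and the other steps with $\nu_t=0$ do not touch $S(d)$. Thus
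$$|f(w_T-\gamma;d)-f(w'_T;d)|\le L\sum_t\epsilon_t\nu_t\|\delta_{t-1}\|.\tag{4}$$
Both (3) and (4) hold for every order of the examples.

The left side of (4) is at most one. It is therefore at most $\sum_i\xi_i\min\{1,W_i\}$, where
$$W_i=L^2\alpha_i\sum_{t>i}\epsilon_t\nu_t\prod_{i<u<t}\rho_u.$$
Under independent sampling and given the past, $\nu_t$ has mean $\operatorname{adj}(d)/n$. By Jensen's inequality, $\rho_t$ has conditional mean at most $\eta_t$. Conditioning on $d_1,\dots,d_i$ and using the concavity of $\min\{1,\cdot\}$ proves the bound.

Finally, $\eta_t\le1+\epsilon_t$ and $\operatorname{adj}(d)\le n$. For $\alpha_t\le c/t$,
$$\sum_{t>i}\epsilon_t\prod_{i<u<t}(1+\epsilon_u)=\prod_{i<t\le T}(1+\epsilon_t)-1\le(T/i)^q.$$
The bound is thus at most $n^{-1}\int_0^\infty\min\{1,cL^2T^qy^{-1-q}\}\,dy=(1-1/n)\Lambda$. ∎

### Proof of Theorem 2

Put $\theta=q\lambda/n\le q$, so that $\kappa=\theta/(1+\theta)$. Splitting the integral at $T^\kappa$ gives
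$$\int_0^T\min\{1,T^\theta y^{-1-\theta}\}\,dy=1+g\lesssim g.\tag{5}$$
Let $t_0=T$ for independent sampling, and $t_0=\min\{T,\lceil n/2\rceil\}$ for cyclic sampling.

**Steps up to $t_0$.** In the cyclic case, each example has conditional probability at most
$$\frac1{n-t+1}\le\frac{\min\{2,1+2t/n\}}n.$$
The conditional mean of $\rho_t$ is therefore at most $\exp(\theta/t+q^2/t^2+2\theta/n)$. In the independent case the last term is absent. In both cases,
$$\mathbb E\Big[\prod_{i<u\le t}\rho_u\,\Big|\,d_1,\dots,d_i\Big]\lesssim(t/i)^\theta\qquad(i\le t\le t_0).\tag{6}$$

**Steps after $t_0$.** Suppose $T>t_0$, and let $J=\lceil T/n\rceil$, so that $Jn\le2T$. For $1\le j\le J$, window $j$ consists of the steps with $\max\{t_0,(j-1)n\}<t\le\min\{jn,T\}$. Each example occurs at most once in a window. The step sizes there are at most
$$\alpha:=\frac cn\Big(\frac1j+\frac2{j^2}\Big)\le\frac{3c}{jn}.$$

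Let $N_0$ be the norm of $\delta$ at the start of the window, and let $N=N_0+\alpha L$. Smoothness gives $\|\delta_t\|\le e^{3q}N$ throughout the window.

Let $\bar x_a$ be the largest norm of block $a$ of $\delta$ in the window, including its start. Summing the block norms of the increments gives
$$\|\bar x\|\le N+n\alpha\beta e^{3q}N\le(1+O(1/j))N.$$
Now sum the one-step expansions of $\|\delta_t\|^2$. Since the $Q_z$ have nonnegative entries,
$$\|\delta_t\|^2\le N_0^2+2\alpha Le^{3q}N+\alpha^2L^2+2\alpha\beta\lambda\|\bar x\|^2+n\alpha^2\beta^2e^{6q}N^2.$$
The first three terms total at most $(N_0+2e^{3q}\alpha L)^2$. The last two total at most $(2\theta/j+O(j^{-2}))N^2$. Hence
$$\|\delta_t\|\le e^{\theta/j+O(j^{-2})}\big(N_0+O(1/(jn))\big).$$
Iterating over the windows yields
$$\max_{t_0\le t\le T}\|\delta_t\|\lesssim J^\theta\|\delta_{t_0}\|+\sum_{j=1}^Jr_j,\qquad r_j=\frac{(J/j)^\theta}{jn}.\tag{7}$$

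**The bound $g/n$.** Combine (3), (6) and (7), truncating each summand at one as in the proof of Theorem 1. Since $Jt_0\le2T$,
$$\mathbb E\min\{1,L\|\delta_T\|\}\lesssim\frac1n\sum_{i\le t_0}\min\{1,T^\theta i^{-1-\theta}\}+\sum_j\min\{1,r_j\}.$$
The second sum is absent if $t_0=T$.

By (5), the first term is $O(g/n)$. The second is at most $1/n$ times the integral in (5) with horizon $Jn\le2T$. As $((2T)^\kappa-1)/\kappa\le2g+1$, it is also $O(g/n)$. This proves the bound on the influence. Adding $L\,\mathbb E\|\gamma\|\le cL^2(1+\log T)/n$ gives $\mathrm{Err}\lesssim g/n$.

**The case $m\log T\le n$.** Here $T^\theta\le e^q$. By (3) and (6), $\mathbb E\|\delta_t\|\lesssim\log T/n$ for $t\le t_0$. By (7), the same bound holds for $\mathbb E\max_{t_0\le t\le T}\|\delta_t\|$.

For $t\le t_0$, the conditional mean of $\nu_t$ is at most $2m/n$. For the later steps, $\sum_{t>t_0}\epsilon_t\nu_t\lesssim m\log T/n$ holds deterministically. Substituting into (4) gives $\mathrm{Err}\lesssim m\log^2T/n^2$.

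Together with $\mathrm{Err}\le1$, these bounds give $\mathrm{Err}\lesssim R(m,\lambda)$. For local models, take $m=3\Delta$ and apply Lemma 1. ∎

### Proof of Theorem 3

**Normalization.** Choose a constant $\omega>0$ with $\beta\omega^2\le1/4$ and $2\beta\omega\le L$. We specify 1-smooth functions $F$ with $|F|\le2$ and $\|\nabla F\|\le2$, and use the losses
$$f(w)=\tfrac12+\beta\omega^2F(w/\omega).$$
These have the required range, Lipschitz constant and smoothness. In units of $\omega$, SGD runs on $F$ with steps $\epsilon_t=q/t$.

We use only the first coordinate of each block and initialize at zero. Let $x$ be this coordinate in a block shared by $d'$ and $m\ge1$ other examples, which we call *active*. Let $\zeta_t$ indicate that $d_t$ is active. All remaining training losses are constant.

Put $\sigma(x)=\operatorname{sign}(x)(1-e^{-|x|})$. The test example names the shared block and a new entity, user or item, and has $F=\sigma(x)$.

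**The damping instance.** Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(x)=\min\{x,(2-x)_+\}$ for $x\ge0$. Let $b=\min\{1,1/(2q)\}$. Assign $b\psi(x-1)$ to $d'$ and $b\psi(x)$ to the active examples. Both are convex on the invariant interval $[0,1]$, and
$$x_t=\big(1-b\epsilon_t(\xi_t+\zeta_t)\big)x_{t-1}+b\epsilon_t\xi_t.$$

**The amplifying instance.** Assign $-\sigma(x)$ to $d'$ and $-\sigma(x)^2/2$ to the active examples. Then
$$x_t=x_{t-1}+\epsilon_te^{-x_{t-1}}\big(\xi_t+\zeta_t\sigma(x_{t-1})\big).\tag{8}$$
If these examples share a second block $y$, we can instead use $-\sigma(x)-\sigma(y)$ and $-\sigma(x)\sigma(y)$. Then $x_t=y_t$, and (8) still holds. This version is block-convex on the invariant quadrant $x,y\ge0$.

These functions are 1-smooth because their Hessians have absolute row sums at most one almost everywhere. For the product, the first row sums to $e^{-|x|}(1-e^{-|y|})+e^{-|x|}e^{-|y|}\le1$.

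In both instances the run without $d'$ stays at zero. Let $V_T$ be the absolute total displacement of $x$ caused by active examples. Then
$$\mathrm{Err}=\beta\omega^2\,\mathbb E\sigma(V_T)\gtrsim\mathbb E\min\{1,V_T\}.$$
In the amplifying instance $x_T\ge V_T$, so the true influence is at least as large.

The variable $V_T$ is nondecreasing in $T$, and each claimed rate is at least $1/4$ at $T=\lfloor e^n\rfloor$. We may therefore assume $\log T\le n$. Changing $\lambda$ by one then changes $g$ by a factor of at most $e^q$.

**Step 1: short runs.** Suppose $m\log T\le K_0n$ for a constant $K_0$. We show that both instances have $\mathrm{Err}\gtrsim m\log^2T/n^2$. Put
$$H=\sum_t\frac{\xi_t+\zeta_t}t,\qquad Z=\sum_{i<t}\frac{\xi_i\zeta_t}{it},\qquad K_1=4+20K_0.$$

Suppose $H\le K_1$. In the damping instance, the product of all contraction factors is at least $e^{-K_1}$. In the amplifying instance $x_t\le qK_1$, so $e^{-x_t}\gtrsim1$ and $\sigma(x_t)\gtrsim x_t$. In both cases $x_{t-1}\gtrsim\sum_{i<t}\xi_i/i$, and so $V_T\gtrsim Z$. Since $Z\le K_1^2$, we obtain $\min\{1,V_T\}\gtrsim Z$.

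Condition on $d_i=d'$ and on a specified active example at step $t$. The mean of $H$ is then at most
$$2+2(m+1)(1+\log T)/n\le K_1/2.$$
For cyclic sampling, this uses (1) after the first epoch. Within the first epoch, each unspecified position is active with probability $(m-1)/(n-2)\le(m+1)/n$. Applying Markov's inequality term by term gives $\mathbb E[Z\mathbf 1[H\le K_1]]\ge\mathbb EZ/2$.

We have $\mathbb E\xi_i\zeta_t\ge m/n^2$, except under cyclic sampling when $t\equiv i\pmod n$. Each excluded pair $(i,t)$ has smaller weight than the allowed pair $(i,t-1)$. Therefore
$$\mathbb EZ\ge\frac m{2n^2}\sum_{i<t\le T}\frac1{it}\gtrsim\frac{m\log^2T}{n^2}.$$

**Step 2: long runs.** We show that the amplifying instance has $\mathrm{Err}\gtrsim R(m,m)$. Let $\theta=qm/n$, and define $\kappa$ and $g$ with $\lambda=m$. Let $G_i$ be the event that
$$\sum_t\frac{\xi_t}t\le12\quad\text{and}\quad\sum_{t>i}\frac{\zeta_t}t\ge\frac mn\log\frac Ti-4.$$

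Condition on $\xi_i=1$. The first sum has mean at most 3, so its condition fails with probability at most $1/4$.

For the second sum, let $T'=T$ under independent sampling and $T'=\min\{T,\max\{i,n\}\}$ under cyclic sampling. The $\zeta_t$ with $i<t\le T'$ have means at least $m/n$ and nonpositive covariances. Their weighted sum has mean at least $(m/n)\log(T'/i)-1$ and variance at most one. By (1), the later steps contribute at least $(m/n)\log(T/T')-1$. Chebyshev's inequality now gives $\Pr(G_i\mid\xi_i=1)\ge1/2$.

Write (8) as $x_t=(1+\epsilon_t\zeta_t\varphi_t)x_{t-1}+p_t$, where $p_t=\epsilon_t\xi_te^{-x_{t-1}}$ and $e^{-2x_{t-1}}\le\varphi_t\le1$. Then
$$V_T=\sum_ip_i(P_i-1),\qquad P_i=\prod_{t>i}(1+\epsilon_t\zeta_t\varphi_t).$$
On $G_i\cap\{V_T\le1\}$, all $x_t$ are at most $12q+1$. Thus $p_i\gtrsim\xi_i/i$ and $\sum_t\epsilon_t\zeta_tx_{t-1}\lesssim V_T\le1$. The inequality
$$\log(1+\epsilon_t\varphi_t)\ge\epsilon_t-2\epsilon_tx_{t-1}-\epsilon_t^2/2$$
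then gives $P_i\ge c_1(T/i)^\theta$ for a constant $c_1\in(0,1]$.

Let $u_i=\min\{1,T^\theta i^{-1-\theta}\}$ if $c_1(T/i)^\theta\ge2$, and let $u_i=0$ otherwise. Put
$$Y=\sum_i\xi_i\mathbf 1[G_i]u_i,\qquad U=\frac1n\sum_iu_i.$$
We have shown that $\min\{1,V_T\}\gtrsim\min\{1,Y\}$ and $U/2\le\mathbb EY\le U$.

We also have $\mathbb EY^2\le U+U^2$. For independent sampling, expand $(\sum_i\xi_iu_i)^2$. For cyclic sampling, the $u_i$ are nonincreasing, so $Y\le1+U$. By Cauchy–Schwarz,
$$\mathbb E\min\{1,Y\}\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}\ge\frac U{4(2+U)}.$$

If $T^\kappa\ge4/c_1$, comparison with an integral gives
$$nU\ge\int_{T^\kappa}^{T(c_1/2)^{1/\theta}}T^\theta y^{-1-\theta}dy=\frac{T^\kappa-2/c_1}\theta\gtrsim g,$$
which proves the claim. Otherwise $m\log T\lesssim n$ and $g\lesssim\log T$, and Step 1 proves it.

**Step 3: parts 1 and 2.** For part 1, apply Step 2 to a block of maximum degree, with $m=\Delta-1$.

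For part 2, use the damping instance with $m=\min\{\Delta-1,\lfloor n/\log T\rfloor\}$. Step 1 gives $\mathrm{Err}\gtrsim R(\Delta,0)$, which suffices if $\mu\log T\le n$. Otherwise $\mu\ge2$ and $R(\Delta,\mu)=R(\mu,\mu)$. In that case, apply Step 2 to the two-block version with $m=\mu-1$.

**Step 4: part 3.** Let $\theta=q/\sqrt n$. If $n$ or $\theta\log T$ is bounded by a constant, then $g\lesssim\log T$ and the damping instance suffices. Assume that both are sufficiently large.

Let $x$ be the user's coordinate. Assign $-\sigma(x)$ to $d'$ and $-\sigma(x)\sigma(y_k)$ to the other pairs, where $y_k$ is the coordinate of item $k$. These losses are block-convex on the invariant nonnegative orthant. As before, $\mathrm{Err}\gtrsim\mathbb E\min\{1,V_T\}$ and $V_T$ is nondecreasing.

We have $g/n\le T^\theta/(q\sqrt n)$. Also, the largest $T$ with $T^\theta\le\sqrt n$ satisfies $T^\theta\ge\sqrt n/2$. It therefore suffices to prove $\mathrm{Err}\gtrsim T^\theta/\sqrt n$ when $T^\theta\le\sqrt n$.

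Consider the windows $(2^j,2^{j+1}]\subseteq[1,T]$ with $2^j\ge n^5$, and put $\bar\epsilon=(q\log2)(1-1/n)/n$. With probability at least $1-8/n$, every example $z$ has $\sum_t\epsilon_t\mathbf 1[d_t=z]\ge\bar\epsilon$ in every such window. For cyclic sampling this follows from (1). For independent sampling, each sum has mean at least $\bar\epsilon+q/(2n^2)$ and variance at most $q^2/(n2^j)$, so Chebyshev's inequality and a union bound apply.

By Markov's inequality, $\sum_t\epsilon_t\xi_t\le8\theta\log T/\sqrt n$ with probability at least $3/4$. We work on the intersection of these two events, which has probability at least $1/2$.

Put $X=e^x-1$ and $Y_k=e^{y_k}-1$. These variables never decrease. A step on $d'$ increases $X$ by at least $\epsilon_t$. A step on item $k$ increases $X$ by at least $\epsilon_tY_k/(1+Y_k)$ and $Y_k$ by at least $\epsilon_tX/(1+X)$. Define
$$v=\min\{X,\sqrt{n-1}\,\min_kY_k\},\qquad\vartheta=\bar\epsilon\sqrt{n-1}=\theta(\log2)(1-1/n)^{3/2}.$$

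After $\lceil1/\vartheta\rceil$ windows, $X\ge1/\sqrt n$. After as many more, $v\ge1/(2\sqrt n)$. Each later window increases $v$ by at least $\vartheta v/(1+v)$, and hence increases $v+\log v$ by at least $\vartheta-\vartheta^2/2$.

There are at least $\log_2T-2/\vartheta-O(\log n)$ later windows. Since $\theta\log T\le\log n$ and $\theta\log n=O(1)$, the total increase is at least $\theta\log T-O(1)$. Thus $ve^v\gtrsim T^\theta/\sqrt n$ at time $T$. As $T^\theta\le\sqrt n$, it follows that
$$x_T\ge\log(1+v)\ge c_2T^\theta/\sqrt n$$
for a constant $c_2>0$. Subtracting the displacement caused by $d'$ gives
$$V_T\ge\frac{c_2T^\theta-8\theta\log T}{\sqrt n}\gtrsim\frac{T^\theta}{\sqrt n},$$
because $\theta\log T$ is sufficiently large. ∎

### Proof of Theorem 4

For $a\notin S(d')$, put $v_t[a]=w_t[a]$. These blocks obey the same recursion as the copies. Let $x_t$ and $y_t$ be the vectors of block norms of $w_t-w'_t$ and $v_t-w'_t$. Let $\mathbf 1_z$ be the indicator vector of $S(z)$, and use the matrices $Q_z$ from the proof of Lemma 1(2).

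Suppose $d_t\ne d'$. Let $G$ be the gradient step in block $a$, with the other blocks fixed at $w_{t-1}$. The block gradient is monotone and $\beta$-Lipschitz, so $G$ has Lipschitz constant $k_t=(1+\epsilon_t^2)^{1/2}$. We have $w_t[a]=G(w_{t-1}[a])$ and $v_t[a]=G(v_{t-1}[a])$. By (2),
$$\|w'_t[a]-G(w'_{t-1}[a])\|\le\epsilon_t(Q_{d_t}x_{t-1})_a.$$
When $d_t=d'$, neither $v$ nor $w'$ moves. Thus, entrywise and at every step,
$$x_t\le k_tx_{t-1}+\epsilon_tQ_{d_t}x_{t-1}+L\alpha_t\xi_t\mathbf 1_{d'},\qquad y_t\le k_ty_{t-1}+\epsilon_tQ_{d_t}x_{t-1}.$$

Since $\prod_tk_t\le e^{q^2}$, unrolling gives
$$y_T\le e^{q^2}L\sum_{\ell\ge1}\beta^\ell\sum_{z_1,\dots,z_\ell\in\mathcal D}W(d',z_1,\dots,z_\ell)\,Q_{z_\ell}\cdots Q_{z_1}\mathbf 1_{d'},$$
where
$$W(z_0,\dots,z_\ell)=\sum_{t_0<\dots<t_\ell\le T}\ \prod_{i=0}^\ell\alpha_{t_i}\mathbf 1[d_{t_i}=z_i].$$

Let $A=c(1+\log T)$. We claim that $\mathbb EW\le16(A/n)^{\ell+1}$. This is immediate for independent sampling.

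For cyclic sampling, split the sum according to the number $j$ of times in the first epoch. Specified examples occupy $j$ specified positions with probability at most $(n-j)!/n!\le(e/n)^j$. The products of the corresponding step sizes sum to at most $A^j/j!$. By (1), each later factor sums to at most $A/n$ for every permutation. The claim follows from $\sum_je^j/j!=e^e<16$.

Put $\tau=\beta A/n$, so that $\tau\|M\|\le1/2$. We have $\mathbf 1_d^\top M\mathbf 1_{d'}\le9\mu$ and $\mathbf 1_d^\top M^\ell\mathbf 1_{d'}\le3\|M\|^\ell$. The error is at most $L\mathbf 1_d^\top y_T$, so its expectation is at most
$$16e^{q^2}L^2\frac An\sum_{\ell\ge1}\tau^\ell\,\mathbf 1_d^\top M^\ell\mathbf 1_{d'}\le16e^{q^2}L^2\frac An\big(9\mu\tau+6\tau^2\|M\|^2\big).$$
This proves the first inequality. The second follows from $\|M\|^2\le6\mu n$. ∎
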